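\documentclass[11pt, a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{tikz}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof that a regular opinion function can avoid consensus]
{A short proof that a regular opinion function can avoid consensus under the Hegselmann-Krause dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Wedin and Hegarty showed that the discrete-time Hegselmann-Krause model with a continuum of agents has a regular initial state whose range of opinions exceeds two at all times. We give a short, self-contained proof, using an example in which most agents belong to a central group that is held in place by symmetry.
\end{abstract}

\maketitle

\section{Introduction}\label{sect:intro}

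A population can remain divided even though each of its members is willing to compromise. The {\em bounded confidence} model of Hegselmann and Krause \cite{HK} shows how this may come about. Finitely many agents hold opinions, which are real numbers, and in each round they all move simultaneously, each to the mean of the opinions within distance one of its own. Once a gap longer than one has opened, it can never close, and consensus is ruled out.

To study very large populations, Blondel, Hendrickx and Tsitsiklis \cite{BHT1, BHT2} replaced the finite set of agents by the interval $[0,\,1]$. A state is then a bounded, non-decreasing {\em opinion function} $x_t : [0,\,1] \rightarrow \mathbb{R}$, and
\begin{equation}\label{eq:update}
x_{t+1}(\alpha) = \frac{1}{|\mathcal{N}_t(\alpha)|} \int_{\mathcal{N}_t(\alpha)} x_t(\beta)\, d\beta,
\qquad
\mathcal{N}_t(\alpha) = \{\beta : |x_t(\beta) - x_t(\alpha)| \leq 1\},
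\end{equation}
where $|\mathcal{N}|$ is the Lebesgue measure of $\mathcal{N}$. We say that $\alpha$ {\em sees} the agents in $\mathcal{N}_t(\alpha)$. An opinion function is {\em regular} if it is Lipschitz continuous and almost everywhere $C^1$, with a derivative that lies between two positive constants.

A regular state has no gaps, and as long as its range exceeds two the update is again regular \cite{BHT1}. Thus one cannot prove that the range stays above two by waiting for a gap to appear. Any two groups remain linked by a thread of intermediate agents, which has unlimited time in which to draw them together. It was nevertheless conjectured in \cite{BHT1} that the range need never drop below two, and this was proven by Wedin and Hegarty.

\begin{theorem}[\cite{WH}]\label{theorem:main}
For some regular function $x_0 : [0,\,1] \rightarrow \mathbb{R}$, the iterates defined by (\ref{eq:update}) satisfy $x_t(1) - x_t(0) > 2$ for every $t \geq 0$.
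\end{theorem}

Our purpose is to prove this more simply. The only earlier proof we know of is that of \cite{WH}, and we take three things from it: the ``double S'' shape, with three plateaus joined by steep ramps; the plan of showing that the ramps steepen fast enough for their total pull to be small; and a formula for the derivative of an update. In \cite{WH}, nearly all agents lie on the two outer plateaus. These are responsible for steepening the ramps, but they also drift, so their shape and position have to be controlled together. This takes three scales of mass, six inductive assumptions, five lemmas and a pair of coupled recursions for the slopes.

We reverse the weights and make the {\em middle} plateau the heavy one. The plateau which steepens the ramps is now unable to drift, by symmetry. The outer plateaus do drift, but their shape no longer matters, and a single integral records all we need to know about both their mass and their position. What remains is one induction step, which says that if three inequalities hold with a parameter $\delta$, then they hold after the update with $\delta/2$.

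The proof occupies Section \ref{sect:proof} and relies on no earlier results. In Section \ref{sect:discuss} we identify the limit of our example.

\section{Proof of Main Theorem}\label{sect:proof}

An affine relabelling of the agents does not change the averages in (\ref{eq:update}), so we index them by $[-5,\,5]$. Let $x_0$ be the odd function whose graph over $[0,\,5]$ is the polygonal line through
\begin{equation}\label{eq:example}
(0,\,0), \qquad (4,\,0.1), \qquad (4.1,\,1.9), \qquad (5,\,2),
\end{equation}
as in Figure \ref{fig:example}. We will show that $x_t(5) > \frac32$ for all $t$.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[xscale=0.95, yscale=0.85]
\fill[black!10] (-5,0.5) rectangle (5,1.5);
\fill[black!10] (-5,-1.5) rectangle (5,-0.5);
\draw[->, gray] (-5.4,0) -- (5.5,0) node[right, black] {$\alpha$};
\draw[->, gray] (0,-2.2) -- (0,2.4) node[above, black] {$x_0(\alpha)$};
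\foreach \a in {4,5} \draw (\a,0.05) -- (\a,-0.05) node[below] {\small $\a$};
\foreach \b in {1,2} \draw (0.05,\b) -- (-0.05,\b) node[left] {\small $\b$};
\draw[thick] (-5,-2) -- (-4.1,-1.9) -- (-4,-0.1) -- (4,0.1) -- (4.1,1.9) -- (5,2);
\end{tikzpicture}
\caption{The initial state. The shaded bands contain the opinions of absolute value between $\frac12$ and $\frac32$.}
\label{fig:example}
\end{figure}

Call a function {\em tame} if it is continuous and its domain can be cut into finitely many compact intervals, on each of which it is $C^1$ with strictly positive derivative. Tame functions are regular, and their inverses and compositions are tame. Every statement about derivatives or densities below is allowed finitely many exceptional points.

For $0 < \delta \leq 1$, we say that an odd, tame function $x : [-5,\,5] \rightarrow [-2,\,2]$ is {\em $\delta$-good} if it satisfies the following conditions:
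\begin{description}
\item[I] $x' \leq \frac{1}{40}$ on $[0,\,4]$.
\smallskip
\item[II] $x' \geq 1/\delta$ wherever $\frac12 \leq x \leq \frac32$.
\smallskip
\item[III] $\int_E x \geq \frac32 + 4\delta$, where $E = \{\alpha : x(\alpha) > \frac32\}$.
\end{description}
The function $x_0$ is $\frac{1}{16}$-good: the first two slopes in (\ref{eq:example}) are $\frac{1}{40}$ and $18$, and the last piece alone contributes $0.9 \cdot 1.95 > \frac74$ to the integral. Note also that Condition III forces $E$ to be non-empty, so that $x(5) > \frac32$.

\begin{lemma}\label{lem:step}
The update of a $\delta$-good function is $\frac{\delta}{2}$-good.
\end{lemma}

To prove this, we regard the update as a map from old opinions to new ones. Given an odd, tame function $x$ on $[-5,\,5]$, put $R = x(5)$ and let $\rho$ be the density of opinions, that is, $\rho = (x^{-1})'$ on $[-R,\,R]$ and $\rho = 0$ elsewhere. An agent with opinion $y \in [-R,\,R]$ sees a set of measure $w(y) > 0$ and moves to $f(y)$, where
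\begin{equation}\label{eq:f}
w(y) = \int_{y-1}^{y+1} \rho(z)\, dz,
\qquad
f(y) = \frac{1}{w(y)} \int_{y-1}^{y+1} z \rho(z)\, dz.
\end{equation}
The update of $x$ is therefore $x_+ = f \circ x$. We need one routine fact about $f$.\footnote{Formula (\ref{eq:derivative}) is Lemma 2.5 of \cite{WH}, written in terms of opinions instead of agents. Its use to prove regularity, and the observation that its two coefficients sum to $2$, appear in \cite[Proposition 2.27]{W}.}

\begin{lemma}\label{lem:derivative}
If $R > 1$, then $f$ is an odd, tame function from $[-R,\,R]$ into itself, and
\begin{equation}\label{eq:derivative}
f'(y) = \frac{(1 + f(y) - y)\, \rho(y-1) + (1 + y - f(y))\, \rho(y+1)}{w(y)}.
\end{equation}
The coefficients of $\rho(y-1)$ and $\rho(y+1)$ in the numerator are positive and sum to $2$.
\end{lemma}

\begin{proof}
By (\ref{eq:f}), $f$ is continuous and odd, and the quotient rule gives (\ref{eq:derivative}). As $f(y)$ is a mean with respect to a density on $[y-1,\,y+1] \cap [-R,\,R]$, we have $|f(y)| \leq R$ and $|f(y) - y| < 1$, so the coefficients are positive. Since $R > 1$, at least one of the points $y \pm 1$ lies in $[-R,\,R]$, where $\rho$ is bounded away from zero. Hence the right-hand side of (\ref{eq:derivative}) is piecewise continuous with positive one-sided limits, and $f$ is tame.
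\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Let $x$ be $\delta$-good. Then $\frac32 < R \leq 2$, so by Lemma \ref{lem:derivative}, $f$ is increasing and $x_+$ is an odd, tame function with values in $[-2,\,2]$. Put $h = x(4)$. Conditions I and II give
\begin{equation}\label{eq:density}
h \leq \tfrac{1}{10}, \qquad
\rho(z) \geq 40 \;\text{ for } |z| \leq h, \qquad
\rho(z) \leq \delta \;\text{ for } \tfrac12 \leq |z| \leq \tfrac32.
\end{equation}
We verify the three conditions for $x_+$ in turn.

\medskip
{\em Condition I.} An agent with opinion $y \in [0,\,h]$ sees all of $[-4,\,4]$, and $\rho(y \pm 1) \leq \delta$ by (\ref{eq:density}). Thus (\ref{eq:derivative}) gives
\begin{equation}\label{eq:contract}
f'(y) \leq \frac{2\delta}{8} \leq \frac14,
\end{equation}
and so $x_+' \leq x' \leq \frac{1}{40}$ on $[0,\,4]$.

\medskip
{\em Condition II.} No opinion exceeds $2$, so the agents with opinions $1$ and $1+h$ see exactly the intervals $[0,\,5]$ and $[4,\,5]$, respectively. Since $E \subseteq [4,\,5]$, we get
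\begin{equation}\label{eq:cut}
f(1) = \frac15 \int_0^5 x \leq \frac{4h + 2}{5} < \frac12,
\qquad
f(1+h) = \int_4^5 x \geq \int_E x > \frac32.
\end{equation}
Suppose that $\frac12 \leq x_+(\alpha) \leq \frac32$ and let $y = x(\alpha)$. By (\ref{eq:cut}) we have $1 < y < 1+h$. It follows both that $x'(\alpha) \geq 1/\delta$ and that $\rho(y-1) \geq 40$. Moreover, $\alpha$ sees only agents in $[0,\,5]$. Keeping just the first term of (\ref{eq:derivative}), we find that
\begin{equation*}
f'(y) \geq \frac{(\frac12 - \frac{1}{10}) \cdot 40}{5} > 2,
\end{equation*}
and hence $x_+'(\alpha) = f'(y)\, x'(\alpha) \geq 2/\delta$.

\medskip
{\em Condition III.} Write $S = \int_E x$. An agent in $E$ sees all of $E$. The other agents it sees have opinions in $[\frac12,\,\frac32]$, so by (\ref{eq:density}) they have measure at most $\delta$. Their opinions being positive, we have $x_+ \geq S/(|E| + \delta)$ on $E$. As $S \leq 2|E|$, this yields
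\begin{equation*}
\int_E x_+ \;\geq\; \frac{S\,|E|}{|E| + \delta} \;=\; S - \frac{S\,\delta}{|E| + \delta} \;\geq\; S - 2\delta \;\geq\; \frac32 + 4 \cdot \frac{\delta}{2}.
\end{equation*}
Finally, on $E$ we have $x > 1+h$, and hence $x_+ > \frac32$ by (\ref{eq:cut}). The integral of $x_+$ over the set $\{x_+ > \frac32\}$ is therefore at least $\int_E x_+$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem:main}]
The function $x_0$ is regular and $\frac{1}{16}$-good. By Lemma \ref{lem:step} and induction, $x_t$ is $2^{-t-4}$-good for every $t \geq 0$. In particular, $x_t(5) - x_t(-5) = 2x_t(5) > 3$. Returning to the index set $[0,\,1]$, the function $\alpha \mapsto x_0(10\alpha - 5)$ has the required property.
\end{proof}

\section{Discussion}\label{sect:discuss}

Although the theorem does not require it, the same estimates show where the opinions end up. By the verification of Condition II, the non-empty closed intervals $x_t^{-1}([\frac12,\,\frac32])$ are nested and have lengths at most $2^{-t-4}$, so they shrink to a single agent $b \in (4,\,4.1)$. Each agent in $[0,\,b)$ eventually has an opinion in $[0,\,\frac12]$. The argument for (\ref{eq:contract}) applies on all of this interval, so that opinion tends to $0$. Each agent in $(b,\,5]$ eventually joins the set $E$, which grows with time. On $E$ the updated opinions lie between $S/(|E| + \delta)$ and $S/|E|$, and the difference between these bounds tends to zero. All such agents thus converge to the limit $c \geq \frac32$ of the non-increasing sequence $x_t(5)$.

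Apart from the two agents $\pm b$, the population therefore converges to three clusters, at $-c$, $0$ and $c$, with weights $5-b$, $2b$ and $5-b$. Since $c > 1 + \frac{5-b}{2b}$, this equilibrium meets the stability criterion of \cite[Theorem 2]{BHT2}. The idea behind that criterion, that an agent who sees two very unequal clusters is captured by the heavier one, is also what lies behind the first inequality in (\ref{eq:cut}).

Like the proof in \cite{WH}, ours needs an initial state that is already close to being clustered. It does not decide whether a {\em linear} initial state can avoid consensus, as was conjectured in \cite{WH}. For what is known about linear states, including computer-assisted proofs that some of them do reach consensus, we refer to \cite{W}.

\begin{thebibliography}{9}

\bibitem{BHT1} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, {\em On the $2R$ conjecture for multi-agent systems}, Proceedings of the European Control Conference (Kos, 2007), 874--881.

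\bibitem{BHT2} V. D. Blondel, J. M. Hendrickx and J. N. Tsitsiklis, {\em On Krause's multi-agent consensus model with state-dependent connectivity}, IEEE Trans. Automat. Control \textbf{54} (2009), No. 11, 2586--2597. Extended version: arXiv:0807.2028.

\bibitem{HK} R. Hegselmann and U. Krause, {\em Opinion dynamics and bounded confidence: models, analysis, and simulation}, J. Artificial Societies and Social Simulation \textbf{5} (2002), No. 3.

\bibitem{W} E. Wedin, {\em A rigorous formulation of and partial results on Lorenz's ``consensus strikes back'' phenomenon for the Hegselmann-Krause model}, arXiv:2107.12906 (2021).

\bibitem{WH} E. Wedin and P. Hegarty, {\em The Hegselmann-Krause dynamics for continuous agents and a regular opinion function do not always lead to consensus}, IEEE Trans. Automat. Control \textbf{60} (2015), No. 9, 2416--2421. Our references are to the version arXiv:1402.7184.

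\end{thebibliography}

\end{document}
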